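\documentclass[leqno,12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\hskip10pt}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Large deviations for random positive definite functions and the Fuglede--Kadison determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We draw uniformly at random the restriction of a normalized positive definite function to a symmetric F\o lner set of a countably infinite amenable group. If the group is residually finite and the sets exhaust it, we prove a large deviation principle (LDP) whose rate is minus the logarithm of the Fuglede--Kadison determinant. For the integers, this is the LDP behind Szeg\H o's sum rule. The proof rests on a general theorem for uniformly distributed states along a F\o lner sequence of subspaces of a $C^*$-algebra: every limit point of the mean states is a trace, and the LDP holds exactly when there is only one. We also give a finitely generated solvable group in which the LDP fails for some F\o lner sequence.
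\end{abstract}

\section{Introduction}

Section 4 of \cite{addendum} obtains the LDP for the bulk of a random spectral measure from two facts. The normalized generating function converges to
\begin{equation}\label{G}
G(f)=-\int\log(1-f)\,d\mu_V ,
\end{equation}
and the Legendre transform of $G$ has enough exposed points. The resulting rate is the reversed Kullback information, which is the entropy term in the sum rules of \cite{GNR}. The same rate governs a point drawn uniformly from a moment space, a model introduced by Chang, Kemperman and Studden \cite{CKS}. This was proved in \cite{GL} on an interval, and in \cite{Lozada} on the circle and for a moment problem on a simplex. On the circle, the rate can be written in terms of the measure $\mu=h\,d\theta/2\pi+\mu_s$ or of its Verblunsky coefficients $\alpha_k$. The two expressions are the two sides of Szeg\H o's sum rule (see \cite{GR})
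\begin{equation}\label{szego}
-\int_0^{2\pi}\log h(\theta)\,\frac{d\theta}{2\pi}=-\sum_{k\ge0}\log(1-|\alpha_k|^2).
\end{equation}
These results, and their extensions in \cite{GNRW,DTV}, use explicit coordinates with a known law, such as independent weights or independent canonical moments.

We show that the entropy is forced by an approximate symmetry of the moment space, so that neither coordinates nor commutativity are needed. A trigonometric moment sequence is a positive definite function on $\Z$. Replace $\Z$ by a countably infinite amenable group $\Gamma$, and $[-n,n]$ by symmetric F\o lner sets $F_n$ which exhaust $\Gamma$. The restrictions to $F_n$ of the normalized positive definite functions form a convex body, and we choose a uniform point in it. If $\Gamma$ is residually finite, then for every such sequence $(F_n)$ we obtain the LDP with speed $|F_n|$ and rate function
\[
\varphi\longmapsto-\log\Delta(h_\varphi).
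\]
Here $h_\varphi$ is the density of the absolutely continuous part of $\varphi$ with respect to the regular trace, and $\Delta$ is the Fuglede--Kadison determinant \cite{FK}. For an arbitrary amenable group the LDP holds along subsequences, with the determinant of some trace. This trace need not be the regular one. It always is for finitely generated solvable groups of derived length at most two, and we give a counterexample of derived length three.

The closest noncommutative results known to us are those of Austin. In \cite{Austin1} he proves Szeg\H o's limit theorem for positive definite functions on amenable groups; see also the earlier work of Li and Thom \cite{LT}. In \cite{Austin1,Austin2} he also obtains $\Delta(h_\varphi)$ from the volume of the set of vectors whose matrix coefficient is close to $\varphi$, in a sequence of finite-dimensional representations. There the underlying geometry is Euclidean, and the representations supply the trace. A moment space is defined by the operator norm. We cannot compute its volume, and the trace has to be found. Instead we prove that any limit of the generating function satisfies a functional equation whose only solutions are determinants. The Brunn--Minkowski inequality then takes the place of the condition on exposed points.

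Section \ref{class} collects the classical tools. The general theorem is proved in Section \ref{general} and turned into a sum rule in Section \ref{sumrule}. We apply it to groups in Section \ref{groups} and give the counterexample in Section \ref{counter}.

Throughout, $\A$ is a separable unital $C^*$-algebra and $\mathcal S$ is its state space, which is compact and metrizable in the weak$^*$ topology. A trace means a tracial state, and $q>0$ means that $q$ is positive and invertible. An operator system is a linear subspace $V=V^*$ of $\A$ containing $1$. Its moment space is
\[
M(V)=\{\varphi|_V:\varphi\in\mathcal S\}.
\]

\section{Classical results on volumes, large deviations and determinants}
\label{class}

The first theorem gathers the inequalities of Brunn--Minkowski (see \cite{Schneider}) and Rogers--Shephard \cite{RS1,RS2}. The second combines Lemma 4.1.23 and Theorems 4.1.18 and 4.3.1 of \cite{DZ}.

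\begin{thm}\label{convex}
If $K,K'$ are non-empty bounded convex sets in $\mathbb R^D$ and $0\le t\le1$, then
\begin{equation}\label{BM}
\vol(tK+(1-t)K')^{1/D}\ge t\vol(K)^{1/D}+(1-t)\vol(K')^{1/D}.
\end{equation}
Let $K$ be a convex body in $\mathbb R^{D-r}\times\mathbb R^r$, $r\ge1$, let $\pi$ be the first projection, and let $s(y)$ be the $r$-dimensional volume of the fibre of $K$ over $y$. Then $s^{1/r}$ is concave on $\pi K$, and
\begin{gather}
\vol(K)\le\vol(\pi K)\,\max s\le\binom Dr\vol(K),\label{RS}\\
\vol(K-K)\le4^D\vol(K).\label{diff}
\end{gather}
\end{thm}

\begin{thm}\label{subseq}
Let $(X_n)$ be random variables in a compact metric space and let $N_n\to\infty$. Some subsequence satisfies the LDP with speed $N_n$ and a good rate function $I$. Along any such subsequence,
\begin{equation}\label{local}
e^{-I(x)}=\inf_O\,\liminf_{n}\,\mathbb P(X_n\in O)^{1/N_n},
\end{equation}
where $O$ runs over a base of neighbourhoods of $x$, and for every continuous $F>0$,
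\begin{equation}\label{varadhan}
\lim_n\big(\mathbb E\,F(X_n)^{N_n}\big)^{1/N_n}=\max_x F(x)e^{-I(x)}.
\end{equation}
\end{thm}

Let $\tau$ be a trace on $\A$. Every state extends to a normal state on the bidual $\A^{**}$. The support $c$ of $\tau$ is a central projection, and $\mathcal N=c\A^{**}$ is the von Neumann algebra of the GNS representation of $\tau$. For $\varphi\in\mathcal S$ there is a unique positive $h_\varphi\in L^1(\mathcal N,\tau)$ with $\varphi(ca)=\tau(h_\varphi a)$ for all $a$. The Fuglede--Kadison determinant of a positive $h$ is $\Delta(h)=\exp\tau(\log h)$, and we set
\[
\K(\tau|\varphi)=-\log\Delta(h_\varphi)=-\tau(\log h_\varphi)\in[0,\infty].
\]
When $\A$ is commutative, this is the Kullback information of the measure $\tau$ with respect to the measure $\varphi$. The next formula goes back to Arveson \cite{Arveson}; see also \cite{Austin1}. We include the short proof.

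\begin{thm}\label{variational}
For every $\varphi\in\mathcal S$,
\[
\K(\tau|\varphi)=\sup_{q\in\A,\ q>0}\{\tau(\log q)-\log\varphi(q)\}.
\]
\end{thm}

\proof
By Kaplansky's density theorem, applied to $\log q$, we may take the supremum over $q>0$ in $\A^{**}$. Write $h=h_\varphi$ and $h_\varepsilon=\min(\max(h,\varepsilon),1/\varepsilon)\in\mathcal N$. As $\varepsilon\to0$, we have $h_\varepsilon\to h$ in $L^1$ and $\tau(\log h_\varepsilon)\to\tau(\log h)$. Jensen's inequality and the multiplicativity of $\Delta$ \cite{FK,Arveson} give
\[
\log\tau(q^{1/2}h_\varepsilon q^{1/2})\ge\tau(\log q)+\tau(\log h_\varepsilon).
\]
Since $\varphi(q)\ge\tau(hq)$, the supremum is at most $\K(\tau|\varphi)$. Conversely, $q=h_\varepsilon^{-1}+\varepsilon(1-c)$, with the inverse taken in $\mathcal N$, satisfies $\varphi(q)\le1+\varepsilon$ and $\tau(\log q)=-\tau(\log h_\varepsilon)$.
\hfill$\Box$

\section{A general LDP for random states}
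\label{general}

Let $\A_0$ be a dense unital $*$-subalgebra of $\A$. Let $V_n\subset\A_0$ be operator systems of finite dimension $N_n\to\infty$. We call $(V_n)$ a \emph{F\o lner sequence} if, for every $a\in\A_0$,
\[
a\in V_n\ \text{ for $n$ large}\qquad\text{and}\qquad\dim(V_n+aV_n)=N_n+o(N_n).
\]
The second condition is the usual one for amenable algebras \cite{Elek}. Taking adjoints gives the same estimate for $V_na$, and therefore
\begin{equation}\label{folner}
\dim(V_n+aV_nb)=N_n+o(N_n)\qquad(a,b\in\A_0).
\end{equation}
Let $H_n$ be the self-adjoint part of $V_n$, which has real dimension $N_n$. An element on which all states agree is a scalar, so $M(V_n)$ is a convex body in the hyperplane $\{m\in H_n^*:m(1)=1\}$. We denote by $\varphi_n$ any random state such that
\[
\varphi_n|_{V_n}\ \text{ is uniformly distributed on }\ M(V_n).
\]
Such a state exists because the restriction map $\mathcal S\to M(V_n)$ has a Borel section. Its mean is $\bar\varphi_n=\mathbb E\varphi_n$.

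\begin{thm}\label{main}
Let $(V_n)$ be a F\o lner sequence.
\begin{enumerate}
\item Every limit point of $(\bar\varphi_n)$ is a trace.
\item The sequence $(\varphi_n)$ satisfies an LDP with speed $N_n$ if and only if $(\bar\varphi_n)$ converges. If the limit is $\tau$, the rate function is good and equal to $\K(\tau|\cdot)$.
\item In that case, for every operator system $V\subset\A$, the sequence $(\varphi_n|_V)$ satisfies the LDP in $M(V)$ with speed $N_n$ and good rate function
\[
\mathcal I_V(m)=\sup_{q\in V,\ q>0}\{\tau(\log q)-\log m(q)\}.
\]
\end{enumerate}
\end{thm}

The hypothesis involves only dimensions. Nothing is assumed about the shape of $M(V_n)$.

We first introduce a notation for ratios of volumes. Let $A$ and $B$ be sets of linear forms on a real vector space $X$. Assume that their restrictions $A|_E$ and $B|_E$ to each finite-dimensional subspace $E$ are convex bodies in $E^*$. We put
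\[
[A:B]_E=\log\frac{\vol(A|_E)}{\vol(B|_E)},
\]
which does not depend on the choice of Lebesgue measure. For an injective linear map $L:X\to X$, we write $A\circ L=\{\omega\circ L:\omega\in A\}$. Then
\begin{equation}\label{transport}
[A\circ L:B\circ L]_E=[A:B]_{LE}.
\end{equation}
A complex space is regarded as a real one, a complex form being identified with its real part.

\begin{lem}\label{compare}
Let $E_1,E_2$ be subspaces of codimension at most $r$ in a subspace $E$ of dimension $D$, where $1\le r\le D$. If $\kappa^{-1}B|_E\subset A|_E\subset\kappa B|_E$ with $\kappa\ge1$, then
\[
\big|[A:B]_{E_1}-[A:B]_{E_2}\big|\le2r\log\frac{e\kappa D}{r}.
\]
In particular, the difference is $o(D)$ if $r=o(D)$ and $\kappa$ stays bounded.
\end{lem}

\proof
Let $r_i$ be the codimension of $E_i$. The restriction map $E^*\to E_i^*$ has fibres of dimension $r_i$. The largest fibres of $A|_E$ and of $B|_E$ have volumes whose ratio lies between $\kappa^{-r_i}$ and $\kappa^{r_i}$. Applying \eqref{RS} to both bodies, we get
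\[
\big|[A:B]_E-[A:B]_{E_i}\big|\le r_i\log\kappa+\log\binom D{r_i}\le r\log\frac{e\kappa D}{r}.
\]
It remains to add the two bounds.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}

{\bf The generating function}: For $q>0$ let $B(q)$ be the set of positive functionals $\varphi$ on $\A$ with $\varphi(q)\le1$, viewed as forms on the self-adjoint part of $\A$. It is convex and weak$^*$ compact, it contains $0$ and it separates points. So its restrictions are convex bodies, and we may define
\[
\Lambda_n(q)=\frac1{N_n}[B(q):B(1)]_{H_n}.
\]
The function $\Lambda_n$ is decreasing, $\Lambda_n(1)=0$, and $\Lambda_n(tq)=\Lambda_n(q)-\log t$. Hence
\begin{equation}\label{lip}
|\Lambda_n(q)-\Lambda_n(q')|\le\varepsilon\qquad\text{if }e^{-\varepsilon}q\le q'\le e^\varepsilon q.
\end{equation}
Start from an arbitrary subsequence. By \eqref{lip}, separability and Theorem \ref{subseq}, it has a further subsequence along which $\Lambda_n$ converges pointwise to a continuous function $\Lambda$, and $(\varphi_n)$ satisfies the LDP with some good rate function $I$. We stay on this subsequence until the last step.

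If $q\in H_n$, then $B(q)|_{H_n}=\{tm:m\in M(V_n),\ 0\le t\le1/m(q)\}$. Integration in $t$ gives $\mathbb E\,\varphi_n(q)^{-N_n}=e^{N_n\Lambda_n(q)}$. Consequently
\begin{equation}\label{mgf}
\lim_n\frac1{N_n}\log\mathbb E\,\varphi_n(q)^{-N_n}=\Lambda(q)
\end{equation}
for $q>0$ in $\A_0$. The expression under the limit also satisfies \eqref{lip}, so \eqref{mgf} holds for all $q>0$.

{\bf The functional equation}: Let $a\in\A_0$ be invertible in $\A$, and let $Lv=a^*va$. Composition with $L$ is a bijection of the cone of positive functionals, and $B(a^*qa)\circ L=B(q)$. By \eqref{transport},
\[
N_n\Lambda_n(q)=[B(a^*qa):B(a^*a)]_{LH_n}.
\]
By \eqref{folner}, both $H_n$ and $LH_n$ have codimension $o(N_n)$ in their sum. Each of the sets $B(a^*qa)$ and $B(a^*a)$ lies in a fixed multiple of the other. Lemma \ref{compare} allows us to replace $LH_n$ by $H_n$ with an error $o(N_n)$. In the limit,
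\begin{equation}\label{functional}
\Lambda(a^*qa)=\Lambda(a^*a)+\Lambda(q).
\end{equation}
By continuity, this holds for all invertible $a\in\A$ and all $q>0$.

We solve \eqref{functional} by the familiar passage from determinants to traces (compare \cite{FK,HS}). The function $\chi(a)=-\Lambda(a^*a)$ is continuous on the invertible elements, and $\chi(ba)=\chi(a)+\chi(b)$. For self-adjoint $x$ put
\[
\tau(x)=\chi(e^{x/2})=-\Lambda(e^x).
\]
The Lie product formula $e^{(x+y)/2}=\lim_k(e^{x/2k}e^{y/2k})^k$ shows that $\tau$ is additive. Being continuous, it is linear. We have $\tau(1)=1$, and $\tau(x)\ge0$ for $x\ge0$ because then $e^x\ge1$. Finally $\tau(u^*xu)=\chi(u^{-1}e^{x/2}u)=\tau(x)$ for unitary $u$. Thus $\tau$ extends to a trace on $\A$, and
\begin{equation}\label{Lambda}
\lim_n\Lambda_n(q)=-\tau(\log q)\qquad(q>0).
\end{equation}

{\bf The rate function}: We claim that $\gamma=e^{-I}$ is concave on $\mathcal S$. Fix $\varepsilon>0$ and $a_1,\dots,a_k\in\A_0$. For $n$ so large that $V_n$ contains the $a_j$, consider the non-empty convex sets
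\[
K_n(\varphi)=\{m\in M(V_n):|m(a_j)-\varphi(a_j)|<\varepsilon\text{ for all }j\},\qquad\varphi\in\mathcal S.
\]
They satisfy $K_n(t\varphi+(1-t)\varphi')\supset tK_n(\varphi)+(1-t)K_n(\varphi')$. By \eqref{BM},
\[
\varphi\longmapsto\mathbb P\big(\varphi_n|_{V_n}\in K_n(\varphi)\big)^{1/(N_n-1)}
\]
is concave. Concavity is preserved by lower limits and by infima, so the claim follows from \eqref{local}.

Let $V$ be an operator system and $\gamma_V(m)=\max\{\gamma(\varphi):\varphi|_V=m\}$. This function is concave and upper semicontinuous on $M(V)$. By the contraction principle, $-\log\gamma_V$ is the rate function of $(\varphi_n|_V)$. From \eqref{varadhan}, \eqref{mgf} and \eqref{Lambda},
\begin{equation}\label{dual}
\max_{m\in M(V)}\frac{\gamma_V(m)}{m(q)}=e^{-\tau(\log q)}\qquad(q\in V,\ q>0).
\end{equation}
This gives $\gamma_V\le e^{-\mathcal I_V}$. Conversely, let $c>\gamma_V(m_0)$. Separate the point $(m_0,c)$ from the compact convex set $\{(m,t):0\le t\le\gamma_V(m)\}$. We obtain a self-adjoint $q\in V$ with $m_0(q)<c$ and $m(q)>\gamma_V(m)$ for all $m$. Every state is strictly positive on $q$, so $q>0$, and \eqref{dual} yields $\tau(\log q)\ge0$. Hence $e^{-\mathcal I_V(m_0)}\le m_0(q)<c$. We have proved that $-\log\gamma_V=\mathcal I_V$. For $V=\A$, Theorem \ref{variational} gives $I=\K(\tau|\cdot)$.

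{\bf Conclusion}: If $I(\varphi)=0$, then $\log\varphi(e^{tx})\ge t\tau(x)$ for all real $t$ and self-adjoint $x$, which forces $\varphi=\tau$. So along our subsequence $\varphi_n\to\tau$ in probability, and $\bar\varphi_n\to\tau$. The initial subsequence was arbitrary, and this proves the first assertion.

If $(\bar\varphi_n)$ converges, all subsequences lead to the same $\tau$. Then both LDPs, and also \eqref{Lambda}, hold along the whole sequence. If $(\varphi_n)$ satisfies an LDP, uniqueness of the rate function shows that every limit point of $(\bar\varphi_n)$ is the only zero of that function. So $(\bar\varphi_n)$ converges.
\hfill$\Box$

\medskip
To compare with \cite{addendum}, let $\rho_n$ be an independent standard gamma variable of shape $N_n$. If $1-f>0$, then $\mathbb E\,e^{\rho_n\varphi_n(f)}=\mathbb E\,\varphi_n(1-f)^{-N_n}$. The limiting generating function is therefore $-\tau(\log(1-f))$, the noncommutative form of \eqref{G}.

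\begin{cor}\label{spectral}
Let $(V_n)$ be a F\o lner sequence.
\begin{enumerate}
\item If $\A$ has a unique trace $\tau$, then $(\varphi_n)$ satisfies the LDP with speed $N_n$ and rate function $\K(\tau|\cdot)$.
\item Suppose that $\bar\varphi_n\to\tau$, and let $x\in\A$ be self-adjoint. Let $\mu_n$ and $\nu$ be the spectral measures of $x$ in the states $\varphi_n$ and $\tau$. Then $(\mu_n)$ satisfies the LDP in the space of probability measures on the spectrum of $x$, with speed $N_n$ and rate function $\K(\nu|\cdot)$.
\end{enumerate}
\end{cor}

\proof
The first assertion follows from parts 1 and 2 of Theorem \ref{main}. For the second, apply part 3 and Theorem \ref{variational} to the commutative $C^*$-algebra generated by $1$ and $x$.
\hfill$\Box$

\medskip
For example, the corollary applies to an irrational rotation algebra with unitary generators $u,v$, and $V_n=\operatorname{span}\{u^jv^k:|j|,|k|\le n\}$. If $x$ is an almost Mathieu operator, the reference measure $\nu$ is its density of states.

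\section{Volumes of fibres and a sum rule}
\label{sumrule}

In general there are no Verblunsky coefficients, but the terms on the right of \eqref{szego} have a geometric meaning which persists. Let $\C1=W_0\subset W_1\subset\cdots$ be finite-dimensional operator systems with union $\A_0$, and fix a Lebesgue measure on each $M(W_k)$. For $n$ large, the density of $\varphi_n|_{W_k}$ at the point $\varphi|_{W_k}$ is
\[
f_{n,k}(\varphi)=\frac{\vol\{m\in M(V_n):m=\varphi\text{ on }W_k\}}{\vol M(V_n)},
\]
the volumes being normalized so that Fubini's formula holds. In particular $f_{n,0}=1$.

\begin{thm}\label{sum}
Let $(V_n)$ be a F\o lner sequence such that $\bar\varphi_n$ converges to a faithful trace $\tau$. For every $\varphi\in\mathcal S$ and every $k$,
\begin{equation}\label{fibre}
I_k(\varphi):=-\lim_{n\to\infty}\frac1{N_n}\log f_{n,k}(\varphi)=\mathcal I_{W_k}(\varphi|_{W_k}).
\end{equation}
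Put $G_k=I_k-I_{k-1}$, with $G_k=\infty$ if $I_k=\infty$. Then $G_k(\varphi)$ is non-negative, depends only on $\varphi|_{W_k}$, and
\begin{equation}\label{rule}
-\log\Delta(h_\varphi)=\sum_{k\ge1}G_k(\varphi).
\end{equation}
\end{thm}

\proof
Write $W=W_k$ and $d_n=N_n-\dim W$. By Theorem \ref{convex}, $\gamma_n=f_{n,k}^{1/d_n}$ is a non-negative concave function on $M(W)$. For each $m$, it is at least $\gamma_n(m)/2$ on the set $(m+M(W))/2$, whose volume is fixed. Since $f_{n,k}$ has integral $1$, the $\gamma_n$ are uniformly bounded. They are therefore equicontinuous on compact subsets of the interior of $M(W)$.

Let $\gamma_\infty$ be a locally uniform limit along a subsequence. For a small ball $O$ around an interior point, $\mathbb P(\varphi_n|_W\in O)^{1/N_n}$ tends to $\sup_O\gamma_\infty$ along this subsequence. By \eqref{local} and Theorem \ref{main}, $\gamma_\infty=e^{-\mathcal I_W}$. This proves \eqref{fibre} at interior points.

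If $m$ is a boundary point, then $m(q)=0$ for some non-zero $q\ge0$ in $W$. Hence $\mathcal I_W(m)\ge\tau(\log(1+tq))$ for all $t>0$, and $\mathcal I_W(m)=\infty$ because $\tau$ is faithful. Let $m'$ be an interior point and $m_\varepsilon=(1-\varepsilon)m+\varepsilon m'$. By concavity,
\[
(1-\varepsilon)\limsup_n\gamma_n(m)\le e^{-\mathcal I_W(m_\varepsilon)}.
\]
The right side tends to $0$ with $\varepsilon$ by lower semicontinuity, so \eqref{fibre} holds at $m$.

Finally $I_0=0$, and $I_k(\varphi)$ increases to $\K(\tau|\varphi)$ by Theorem \ref{variational} and the density of $\A_0$.
\hfill$\Box$

\medskip
On the circle, let $V_k=W_k$ be the trigonometric polynomials of degree at most $k$, so that $N_n=2n+1$. The Jacobian of the map from Verblunsky coefficients to moments is $\prod_{j<n}(1-|\alpha_j|^2)^{2(n-1-j)}$. Thus $G_k=-\log(1-|\alpha_{k-1}|^2)$ and \eqref{rule} is \eqref{szego}. In general we have no closed form for $G_k$, only the finite-dimensional variational formula in \eqref{fibre}.

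\section{LDP for positive definite functions on amenable groups}
\label{groups}

Let $\Gamma$ be a countably infinite amenable group, $\A=C^*(\Gamma)$ and $\A_0=\C\Gamma$. The states are the positive definite functions with $\varphi(e)=1$, and the topology is that of pointwise convergence. The regular trace is the indicator $\delta_e$ of the identity; it is faithful because $\Gamma$ is amenable. The dual $\A^*$ is the linear span of the positive definite functions. It is a Banach algebra for the pointwise product, and translations act on it isometrically \cite{Eymard}.

A \emph{symmetric F\o lner sequence} will mean a sequence of finite sets $F_n=F_n^{-1}$ containing $e$ such that, for every $g\in\Gamma$,
\[
g\in F_n\ \text{ for $n$ large}\qquad\text{and}\qquad|gF_n\setminus F_n|=o(|F_n|).
\]
Such sequences always exist (see \cite{Namioka}). The spaces $V_n=\C F_n$ form a F\o lner sequence with $N_n=|F_n|$. So Theorem \ref{main} applies, and it remains to identify the limit points of $(\bar\varphi_n)$.

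\begin{thm}\label{group}
Let $(F_n)$ be a symmetric F\o lner sequence, $\tau$ a limit point of $(\bar\varphi_n)$, and $g\ne e$. Then $\tau(g)=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $g$ has a non-trivial image in some finite or abelian quotient of $\Gamma$;
\item[(b)] $g$ has finite order;
\item[(c)] $|gF_n\setminus F_n|=o(|F_n|/\log|F_n|)$.
\end{enumerate}
Suppose that every $g\ne e$ falls under one of these cases, as happens when $\Gamma$ is residually finite. Then $(\varphi_n)$ satisfies the LDP with speed $|F_n|$ and good rate function $\K(\delta_e|\varphi)=-\log\Delta(h_\varphi)$, and the sum rule \eqref{rule} holds with $\tau=\delta_e$.
\end{thm}

The theorem covers every symmetric F\o lner sequence in abelian groups, polycyclic groups and amenable torsion groups. It also covers finitely generated metabelian groups, such as the lamplighter group and the solvable Baumslag--Solitar groups, since they are residually finite \cite{Hall}.

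If $\Gamma$ is abelian, multiplication by a character is a symmetry of the moment space, and this identifies $\tau$. In general we multiply by functions which are not positive definite, so we need a formula for $\tau$ which does not involve positivity. Let $U$ be the closed unit ball of $\A^*$. For a set $A$ of linear forms, let $A_a$ be the set of forms $v\mapsto\omega(av)$ with $\omega\in A$.

\begin{lem}\label{norm}
In the setting of Theorem \ref{main}, suppose that $\bar\varphi_n\to\tau$. Then, for every $a>0$ in $\A_0$,
\[
\lambda_n(a):=\frac1{2N_n}[U_a:U]_{V_n}\longrightarrow\tau(\log a).
\]
\end{lem}

\proof
Let $Rv=va$ and $Lv=ava$, so that $U\circ L=U_a\circ R$. By \eqref{transport},
\[
[U\circ L:U]_{V_n}=[U_a:U]_{V_na}+[U\circ R:U]_{V_n}.
\]
Since $\|a^{-1}\|^{-1}U\subset U_a\subset\|a\|U$, the first term is $2N_n\lambda_n(a)+o(N_n)$ by \eqref{folner} and Lemma \ref{compare}. The involution $\omega\mapsto\omega^*$, $\omega^*(v)=\overline{\omega(v^*)}$, preserves $U$ and maps $U\circ R$ onto $U_a$. So the second term is $2N_n\lambda_n(a)$, and
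\begin{equation}\label{twosided}
[U\circ L:U]_{V_n}=4N_n\lambda_n(a)+o(N_n).
\end{equation}

Put $B=B(1)$. The Jordan decomposition of Hermitian functionals gives
\[
\tfrac12(B+iB)\subset U\subset(B-B)+i(B-B).
\]
Composing with $L$ gives the same inclusions for $U\circ L$ and $B\circ L=B(a^{-2})$. We identify the dual of $V_n$ with $H_n^*+iH_n^*$ and use \eqref{diff} to get
\[
2^{-2N_n}\le\frac{\vol\big((U\circ L)|_{V_n}\big)}{\vol\big(B(a^{-2})|_{H_n}\big)^2}\le4^{2N_n}.
\]
Comparison with the case $a=1$ yields
\[
\big|[U\circ L:U]_{V_n}-2N_n\Lambda_n(a^{-2})\big|\le2N_n\log8.
\]
Together with \eqref{twosided} and \eqref{Lambda}, this shows that
\begin{equation}\label{rough}
\limsup_n|\lambda_n(a)-\tau(\log a)|\le\tfrac12\log8.
\end{equation}

For fixed $j$, \eqref{transport} and Lemma \ref{compare} give
\[
[U_{a^{j+1}}:U_{a^j}]_{V_n}=[U_a:U]_{a^jV_n}=2N_n\lambda_n(a)+o(N_n).
\]
Hence $\lambda_n(a^k)=k\lambda_n(a)+o(1)$. We apply \eqref{rough} to $a^k$, divide by $k$ and let $k\to\infty$.
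\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{group}:}\hskip10pt
Passing to a subsequence, we may assume that $\bar\varphi_n\to\tau$. We choose a number $\xi\ne1$ and a function $\psi$ on $\Gamma$, both of modulus one, with
\[
\psi(gx)=\xi\psi(x)\qquad(x\in\Gamma).
\]
This is always possible: take a non-trivial character $g^j\mapsto\xi^j$ of $\langle g\rangle$, and put $\psi(g^jx)=\xi^j$ for $x$ in a set of representatives of the cosets $\langle g\rangle x$. In case (a) we carry out this construction in the finite quotient, or we take a character of the abelian quotient. Then $\psi$ and $\bar\psi$ belong to $\A^*$.

Let $p$ be a trigonometric polynomial which is strictly positive on the unit circle, and put $a=p(g)$ and $a'=p(\xi g)$. The linear bijection $\Psi$ of $\C\Gamma$ defined by $\Psi x=\psi(x)x$ preserves $\C F$ for every finite set $F$, and $\Psi(av)=a'\Psi(v)$. For a set $A$ of functions on $\Gamma$ we have $\psi A=A\circ\Psi$ and $(\psi A)_a=A_{a'}\circ\Psi$. So \eqref{transport} gives
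\begin{equation}\label{twist}
[(\psi A)_a:\psi A]_{\C F}=[A_{a'}:A]_{\C F}.
\end{equation}
We will deduce that, with a constant $C$ independent of $p$,
\begin{equation}\label{goal}
\limsup_n|\lambda_n(a)-\lambda_n(a')|\le C.
\end{equation}
By Lemma \ref{norm}, this means that $|\tau(\log p(g))-\tau(\log p(\xi g))|\le C$. By uniform approximation we may then take $p(\zeta)=\exp\operatorname{Re}(c\zeta)$ with any $c\in\C$. We obtain $|\operatorname{Re}(c(1-\xi)\tau(g))|\le C$ for all $c$, whence $\tau(g)=0$.

{\bf Case (a)}: Let $\kappa$ bound the norms of $\psi$ and $\bar\psi$ in $\A^*$. Then $\kappa^{-1}U\subset\psi U\subset\kappa U$, and likewise for $(\psi U)_a$ and $U_a$. Taking $A=U$ and $F=F_n$ in \eqref{twist}, we get \eqref{goal} with $C=2\log\kappa$.

{\bf Cases (b) and (c)}: Put $F_n'=\langle g\rangle F_n$ in case (b) and $F_n'=F_n$ in case (c), and let $V_n'=\C F_n'$. In both cases
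\[
|F_n'\setminus F_n|=o(N_n)\qquad\text{and}\qquad|gF_n'\setminus F_n'|=o(N_n/\log N_n).
\]
By Lemma \ref{compare}, $2N_n\lambda_n(a)=[U_a:U]_{V_n'}+o(N_n)$. Let $P$ be the set of all functions on $\Gamma$ of modulus at most $1$. By \eqref{transport},
\begin{equation}\label{polydisc}
[U_a:U]_{V_n'}-[P_a:P]_{V_n'}=[U:P]_{aV_n'}-[U:P]_{V_n'}.
\end{equation}
Let $F_n''$ be the union of the sets $g^jF_n'$ with $|j|\le\deg p$. Both $V_n'$ and $aV_n'$ lie in $E=\C F_n''$, with codimension $o(N_n/\log N_n)$. The indicator of a point has norm one in $\A^*$, so $U|_E\subset P|_E\subset|F_n''|\,U|_E$. By Lemma \ref{compare} with $\kappa=|F_n''|$, the right side of \eqref{polydisc} is $o(N_n)$. Thus
\[
2N_n\lambda_n(a)=[P_a:P]_{V_n'}+o(N_n),
\]
and the same holds for $a'$. Since $\psi P=P$, \eqref{twist} gives \eqref{goal} with $C=0$.

If every $g\ne e$ is covered, the only limit point of $(\bar\varphi_n)$ is $\delta_e$. The last assertion then follows from Theorems \ref{main} and \ref{sum}.
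\hfill$\Box$

\section{A solvable group in which the LDP can fail}
\label{counter}

We now show that Theorem \ref{group} does not extend to all amenable groups, and that $o$ cannot be replaced by $O$ in condition (c).

Let $\mathbb L$ be the additive group of finitely supported sequences $w:\Z\to\Z[i]$. It has the basis $\{e_j,ie_j:j\in\Z\}$. Write $\|w\|$ for the $\ell^2$ norm, $\Theta$ for the shift $e_j\mapsto e_{j+1}$, and $\sigma(w,w')=\operatorname{Im}\sum_j\bar w_jw'_j$. Let $\Gamma=\Z\times\mathbb L\times\Z$ with the product
\[
(l,w,k)(l',w',k')=\big(l+l'+\sigma(w,\Theta^kw'),\ w+\Theta^kw',\ k+k'\big).
\]
The inverse of $(l,w,k)$ is $(-l,-\Theta^{-k}w,-k)$. The group is torsion-free. It is generated by $(0,e_0,0)$, $(0,ie_0,0)$, $(0,0,1)$ and the central element $z=(1,0,0)$. The quotient $\Gamma/\langle z\rangle=\Z^2\wr\Z$ is metabelian, so $\Gamma$ is solvable, of the centre-by-metabelian type studied by Hall \cite{Hall}.

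\begin{thm}\label{anomaly}
This group has a symmetric F\o lner sequence $(F_n)$ with
\[
|z^jF_n\setminus F_n|=O(|F_n|/\log|F_n|)\qquad\text{for each }j,
\]
such that every limit point $\tau$ of $(\bar\varphi_n)$ has $\tau(z^j)\ne0$ for some $j\ne0$. It has another symmetric F\o lner sequence for which $(\varphi_n)$ satisfies no LDP with speed $N_n$.
\end{thm}

We will put in $F_n$ many elements which commute in representations where $z=1$ and anticommute in those where $z=i$. The first kind leaves much more room for the moments, and this pushes the spectral measure of $z$ away from $i$.

\medskip
\proof

{\bf The sets}: Let $(Y_n)$ be a symmetric F\o lner sequence of $\Gamma/\langle z\rangle$, and put
\[
L=n+|Y_n|+\max_{(w,k)\in Y_n}\|w\|^2,\qquad T_n=\{(l,w,k):|l|\le L,\ (w,k)\in Y_n\}.
\]
On $T_n$, left multiplication by a fixed element changes $l$ by $O(\sqrt L)$. So $(T_n)$ is a symmetric F\o lner sequence of $\Gamma$, and $\log|T_n|=O(\log L)$.

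Let $m=AL$ and $R=2^m$, where the integer $A\ge1$ will be fixed at the end, independently of $n$. Choose an integer $d\ge n$ such that every $(w,k)\in Y_n$ has $|k|\le d$ and $w$ supported in $[-d,d]$. Attach distinct positive multiples $j(\eta)$ of $10d$ to the binary words $\eta$ of length less than $m$, including the empty word. For $\eta\in\{0,1\}^m$ put
\[
w_\eta=\sum_{p=1}^m i^{\eta_p}\,e_{j(\eta_1\dots\eta_{p-1})}.
\]
This is a binary version of the tree encoding of fermions in \cite{JKMN}. Only the place where two words first differ contributes to $\sigma$, so
\begin{equation}\label{tree}
\|w_\eta\|^2=m,\qquad\sigma(w_\eta,w_{\eta'})=\pm1\quad(\eta\ne\eta').
\end{equation}
Let $S_k=\{(0,\Theta^kw_\eta,0):\eta\in\{0,1\}^m\}$. We call \emph{blocks} the sets $S_kt$ with $1\le k\le n$ and $t\in T_n$. Let $X_n$ be their union, and
\[
F_n=T_n\cup X_n\cup X_n^{-1}.
\]
Outside $[-d,d]$, the middle coordinate of an element of $T_n$, $X_n$ or $X_n^{-1}$ has the form $0$, $\Theta^kw_\eta$ or $-\Theta^kw_\eta$ respectively, with $|k|\le2d$. It follows that $T_n$, the blocks and their inverses are pairwise disjoint. Thus $N:=|F_n|=(2nR+1)|T_n|$. Moreover $\|w\|^2\le L+m\le2m$ on $F_n$.

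The sets $X_n$ are asymptotically invariant on the right because the $T_n$ are. They are also asymptotically invariant on the left: three of the generators commute with the $S_k$, and $(0,0,1)$ conjugates $S_k$ to $S_{k+1}$. So $(F_n)$ is a symmetric F\o lner sequence. Finally $|z^jF_n\setminus F_n|\le|j|N/(2L+1)$ and $\log N=O(L)$, as required.

We will use the functions
\[
\psi_\theta(l,w,k)=\exp\big(i\theta l-|\theta|\,\|w\|^2/2\big),\qquad\theta\in\mathbb R.
\]
They are positive definite. Indeed, $\psi_\theta(x^{-1}x')$ is the product of $\overline{\psi_\theta(x)}\psi_\theta(x')$ with the positive definite kernel $\exp(|\theta|\sum_j\bar w_jw_j')$ or with its complex conjugate. As coordinates on $H_n^*$ we take $\varphi(e)$ and the real and imaginary parts of $\varphi(x)$, for one $x$ in each pair $\{x,x^{-1}\}$ of $F_n\setminus\{e\}$.

{\bf Lower bound for $B(1)$}: Fix $0<\delta<1$. By the Bernstein--Walsh inequality, a trigonometric polynomial of degree at most $2L$ is bounded by $e^{C_\delta L}$ times its maximum modulus on $[-\delta,\delta]$, where $C_\delta$ depends only on $\delta$. By the Hahn--Banach theorem there is a complex measure $\alpha$ on $[-\delta,\delta]$, of total variation at most $e^{C_\delta L}$, such that
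\[
\int e^{i\theta l}\,\alpha(d\theta)=\mathbf 1_{\{l=0\}}\qquad(|l|\le2L).
\]

Consider a block $S_kt$ with $t=(l_0,w_0,k_0)$, and numbers $c_\eta$ of modulus one. The last term of $\Theta^kw_\eta$ is a basis element of $\mathbb L$ which occurs in no other $\Theta^{k'}w_{\eta'}$ with $|k'|\le2d$. So there is a character $\chi$ of $\mathbb L$ with $\chi(w_0+\Theta^kw_\eta)=c_\eta$ for all $\eta$. Let $\mathcal C$ be the set of $w\in\mathbb L$ which agree with $w_0$ on $[-d,d]$ and whose coordinates along these $R$ basis elements sum to $1$. It is a coset of a subgroup. Define
\[
\omega(l,w,k')=\mathbf 1_{\{k'=k_0,\,w\in\mathcal C\}}\,\chi(w)\int e^{-i\theta l_0+|\theta|(\|w_0\|^2+m)/2}\,\psi_\theta(l,w,k')\,\alpha(d\theta).
\]
This function takes the values $c_\eta$ on the block and vanishes elsewhere on $F_n$. Up to a constant of modulus one, the factor before the integral is a translate of a character of a subgroup of $\Gamma$, extended by zero. It has norm one in $\A^*$, so $\|\omega\|\le e^{\delta m+C_\delta L}$.

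By convexity the same bound holds for any values with $|c_\eta|\le1$. The involution $\omega\mapsto\omega^*$ takes care of the inverses of the blocks, and indicators of points take care of $T_n$. Hence every function of modulus at most $1$ on $F_n$ extends to an element of $\A^*$ of norm at most
\[
\kappa=3n|T_n|\,e^{\delta m+C_\delta L}.
\]
If the function is Hermitian, we may take the extension Hermitian, and it then lies in $\kappa(B(1)-B(1))$. The Hermitian functions of modulus at most $1$ form a set of volume at least $1$. By \eqref{diff},
\begin{equation}\label{lower}
\vol\big(B(1)|_{H_n}\big)\ge(4\kappa)^{-N}.
\end{equation}

{\bf Upper bound for $B(q)$}: Let $J=\{e^{i\theta}:|\theta-\pi/2|\le1/6\}$. Fix a real trigonometric polynomial $u$ on the unit circle with $u\le1$ everywhere, $u\le0$ outside $J$, and mean $\bar u>0$. Put $\beta=m/6$ and $q=e^{-\beta u(z)}$.

If $\varphi$ is a pure state, $z$ acts as the scalar $\zeta=\varphi(z)$ in its GNS representation. Composition with multiplication by the central element $q^{-1}$ maps $B(1)$ onto $B(q)$. So $B(q)$ is the closed convex hull of $0$ and the functionals
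\[
\tilde\varphi=e^{\beta u(\zeta)}\varphi,\qquad\varphi\text{ pure}.
\]
We claim that, for every block,
\begin{equation}\label{ball}
\sum_{s\in S_k}|\tilde\varphi(st)|^2\le2R.
\end{equation}
This is clear if $\zeta\notin J$. Otherwise write $\zeta=e^{i\theta}$ with $|\theta-\pi/2|\le1/6$, and consider the state $\varphi'=\varphi\,\psi_{\pi/2-\theta}$. We have $|\varphi|\le e^{m/6}|\varphi'|$ on $F_n$. Since $\varphi'(z)=i$, the GNS representation $\pi$ of $\varphi'$ has $\pi(z)=i$. By \eqref{tree}, the unitaries $\pi(s)$, $s\in S_k$, anticommute. So $v=\sum_sc_s\pi(s)$ satisfies
\[
v^*v+vv^*=2\sum_s|c_s|^2 .
\]
It follows that $|\sum_sc_s\varphi'(st)|^2\le2\sum_s|c_s|^2$ for all $(c_s)$, that is, $\sum_s|\varphi'(st)|^2\le2$. The left side of \eqref{ball} is therefore at most $2e^{2\beta+m/3}=2e^{2m/3}\le2R$.

We also have $|\tilde\varphi|\le e^\beta\le R$ on $T_n$. This bound and \eqref{ball} pass to the closed convex hull. A ball of radius $\sqrt{2R}$ in $\C^R$ has volume at most $(2\pi e)^R$, so
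\begin{equation}\label{upper}
\vol\big(B(q)|_{H_n}\big)\le(2\pi e)^{nR|T_n|}(2R)^{|T_n|}\le9^N.
\end{equation}

{\bf From volumes to the mean}: Let $n$ be so large that $u(z)\in H_n$. We claim that
\begin{equation}\label{jensen}
\beta\,\bar\varphi_n(u(z))\le\Lambda_n(q).
\end{equation}
Let $Q\subset M(V_n)$ be a polytope of dimension $N-1$ whose vertices are restrictions of pure states. Triangulate it without new vertices. For a simplex $\Sigma$ of the triangulation, let $b_\Sigma$ be its barycentre and $\hat\Sigma=\operatorname{conv}(0,\Sigma)$. Define $b_Q$ and $\hat Q$ in the same way.

Replace each of the $N$ non-zero vertices $\varphi|_{H_n}$ of $\hat\Sigma$ by $\tilde\varphi|_{H_n}$. Since $u(\zeta)=\varphi(u(z))$, this multiplies the volume of $\hat\Sigma$ by $\exp(\beta N\,b_\Sigma(u(z)))$. The new simplices lie in $B(q)|_{H_n}$. They generate the same cones as the old ones, so their interiors are disjoint. By Jensen's inequality,
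\[
\vol\big(B(q)|_{H_n}\big)\ge\sum_\Sigma\vol(\hat\Sigma)\,e^{\beta N\,b_\Sigma(u(z))}\ge\vol(\hat Q)\,e^{\beta N\,b_Q(u(z))}.
\]
By the Krein--Milman theorem we may let $Q$ tend to $M(V_n)$, whose barycentre is $\bar\varphi_n|_{V_n}$. This proves \eqref{jensen}.

{\bf Conclusion}: By \eqref{lower}, \eqref{upper} and \eqref{jensen},
\[
\frac m6\,\bar\varphi_n(u(z))\le\log(36\kappa)=\delta m+C_\delta L+O(\log L).
\]
Hence $\limsup_n\bar\varphi_n(u(z))\le6\delta+6C_\delta/A$. Choose $\delta=\bar u/24$ and then $A\ge24C_\delta/\bar u$. Every limit point satisfies $\tau(u(z))\le\bar u/2<\bar u$, so $\tau(z^j)\ne0$ for some $j\ne0$.

For the sequence $(T_n)$, on the other hand, the mean states converge to $\delta_e$ by Theorem \ref{group}. Indeed, the non-trivial powers of $z$ satisfy (c), and the elements outside $\langle z\rangle$ satisfy (a) because $\Z^2\wr\Z$ is residually finite. Alternating between $(T_n)$ and $(F_n)$ gives a symmetric F\o lner sequence whose mean states do not converge. By Theorem \ref{main}, the LDP fails for it.
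\hfill$\Box$

\medskip
We do not know whether every countably infinite amenable group has at least one symmetric F\o lner sequence whose mean states converge to the regular trace.

\end{document}
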